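\documentclass[twocolumn,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\codim}{\operatorname{codim}}

\begin{document}
\title{Hamming-Type Bounds on Relative Generalized Hamming Weight for Secrets of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nested pair of linear codes over $\F_q$ gives a ramp secret sharing
scheme with one symbol per share. Its leakage is described by the
relative generalized Hamming weights (RGHW) of the pair and of the dual
pair. For short secrets, Matsumoto showed that one of the two can meet
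the Singleton bound exactly. We limit how good both can be, for fixed
$q$ and every secret length. If the smaller code has rate $0<R<1$, then
the threshold gap for leaking $t$ symbols is asymptotically at least a
fraction $\min\{R,1-R\}e^{-O(\sqrt t)}$ of the $n$ shares. The earlier
bounds for short secrets decay exponentially in $t$. If every $\rho n$
shares leak $t$ symbols, $K=\log_q(1/\rho)\geq 2$ and $n$ is large, then
some $O(\rho n(t+\ln K)/K)$ shares already do so. This is optimal up to
a constant factor for $\ln K\leq t\leq K$. Both results come from a bound
on the generalized covering radius in terms of the dual weight
hierarchy, which we deduce from the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}
Linear codes $C_2\subset C_1\subset\F_q^n$ define a ramp scheme whose
secret has $\ell=\dim C_1-\dim C_2$ symbols \cite{chen07}. Let $a_t$ be
the least size of a set of shares that leaks $t$ symbols, and let $r_t$
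be the least size from which every set does. These numbers are given by
the RGHW \cite{luo05} of the dual pair and of the pair, respectively
\cite{kurihara12,geil15}. Matsumoto \cite{matsumoto14} proved that the
Singleton bound for RGHW is asymptotically attained at every positive
leakage rate, and Geil et al.\ \cite{geil15} attained it on both sides
simultaneously. For a fixed order $t$, he also attained it exactly with a
secret of $t$ symbols. That construction controls only one side. We ask
how far it can be improved, that is, how small $r_t-a_t$ can be when $t$
is fixed and $n$ grows.

Threshold gaps were bounded from below by Cascudo, Cramer and Xing
\cite{ccx13} and by Bogdanov, Guo and Komargodski \cite{bgk16}. Partial
leakage was treated by Cascudo, Gundersen and Ruano \cite{cgr19}. Their
bounds are of Griesmer type and lose a factor of about $q$ for each
leaked symbol. When $\ell$ is proportional to $n$ one can do better, by
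shortening the pair to a single code and using sphere-packing bounds
\cite{clz94,abl99}, and we claim nothing new for that case. For a short
secret this argument fails. Sphere packing finds light words in
$C_2^\perp$, but they may all lie in $C_1^\perp$ and reveal nothing. The
same difficulty is familiar from degenerate quantum codes.

We prove Hamming-type bounds that do not depend on $\ell$. Firstly,
Theorem \ref{th:cover} bounds the generalized covering radii
\cite{efs21} of a code by the weight hierarchy of its dual. Unlike
Tiet\"av\"ainen's bound \cite{tietavainen90}, it needs no assumption on
the dual minimum distance. Then Theorem \ref{th:gap} shows, with
$k=\dim C_2+t$ and a constant $c_1$ depending only on $q$, that
\[
r_t-a_t\geq \min\{k,n-k\}\,e^{-c_1\sqrt t}-t .
\]
So the gap cannot close exponentially fast in $t$ at any rate strictly
between $0$ and $1$. Random pairs give a gap $O(n/t)$, and we do not
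determine the true order. For low thresholds, Theorem \ref{th:low} and
Corollary \ref{coro} do determine the best ratio $a_t/r_t$ up to a
constant factor, when $\ln K\leq t\leq K$ for $K=\log_q(n/r_t)\geq2$.

\section{Preliminaries}
The prime power $q$ is fixed, and $A,B,c_0,c_1,\ldots$ denote constants
depending only on $q$. Entropy and mutual information are in base $q$,
and $H_q(x)=-x\log_qx-(1-x)\log_q(1-x)$.

Put $k_i=\dim C_i$ and $\ell=k_1-k_2$. Let $V_I$ be the space of vectors
supported in $I\subseteq\{1,\ldots,n\}$. For $1\leq t\leq\ell$, the RGHW
$M_t(C_1,C_2)$ is the least $|I|$ such that
$\dim C_1\cap V_I-\dim C_2\cap V_I\geq t$.

\begin{proposition}\cite{luo05}\label{prop:singleton}
$M_t(C_1,C_2)$ is strictly increasing in $t$, and
$M_t(C_1,C_2)\leq n-k_1+t$.
\end{proposition}

Take a generator matrix of $C_1$ whose first $k_2$ rows generate $C_2$,
and identify the shares with its columns. Let $\langle I\rangle$ be the
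span of the shares in $I$, and let $S=\{0\}^{k_2}\times\F_q^\ell$. Write
$\rk_1(I)$ for the rank of $I$ and $\rk_2(I)$ for its rank modulo $S$.
The number of symbols leaked by $I$ is
\[
\phi(I)=\dim (S\cap\langle I\rangle)=\rk_1(I)-\rk_2(I).
\]
We have $\dim C_i^\perp\cap V_I=|I|-\rk_i(I)$ and
$\dim C_i\cap V_{I^c}=k_i-\rk_i(I)$. This gives the known identities
\cite{kurihara12,geil15}
\begin{align*}
a_t&=M_t(C_2^\perp,C_1^\perp),\\
r_t&=n+1-M_{\ell-t+1}(C_1,C_2).
\end{align*}
By Proposition \ref{prop:singleton},
\begin{equation}
a_t\leq k_2+t\leq r_t. \label{eq:singleton}
\end{equation}
Thus the gap $\Gamma_t=r_t-a_t$ is the sum of the distances of these two
RGHWs from their Singleton bounds.

The next lemma turns leakage into a covering problem.
\begin{lemma}\label{lem:quot}
Let $\phi(J)\geq t$, and let $S'$ have codimension $t$ in
$S\cap\langle J\rangle$. Put $E=\langle J\rangle/S'$ and
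$T=(S\cap\langle J\rangle)/S'$. Then $\dim E=\rk_2(J)+t$, and every
$I\subseteq J$ has rank at least $\rk_2(I)$ in $E$. If the span of $I$ in
$E$ contains $T$, then $|I|\geq a_t$.
\end{lemma}
\begin{IEEEproof}
The first two claims hold because $E/T$ is the span of $J$ modulo $S$.
Under the last hypothesis $S\cap\langle I\rangle$ maps onto $T$, so
$\phi(I)\geq t$.
\end{IEEEproof}

For random variables $X,Y$ in a finite abelian group, put
$d[X;Y]=H(X'-Y')-H(X)/2-H(Y)/2$, where $X',Y'$ are independent copies of
$X,Y$. We use the entropy form of the polynomial Freiman--Ruzsa theorem
of Gowers, Green, Manners and Tao.
\begin{proposition}\cite[Theorem 1.8]{ggmt1},
\cite[Theorem 1.3]{ggmt2}\label{prop:pfr}
For each prime $p$ there is $A_p\geq1$ with the following property. For
every random variable $X$ in a finite vector space over $\F_p$ there is a
subgroup $\Lambda$ with $d[X;u_\Lambda]\leq A_p\,d[X;X]$, where
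$u_\Lambda$ is uniform on $\Lambda$.
\end{proposition}

\begin{lemma}\label{lem:pfr}
There is $A\geq1$ with the following property. Let $X$ take values in a
finite vector space over $\F_q$, and suppose that $\theta X$ has the same
law as $X$ for all $\theta\in\F_q^*$. Then some $\F_q$-subspace $W$
satisfies
\begin{align*}
\dim W&\leq H(X)+A\,d[X;X],\\
H(X\bmod W)&\leq A\,d[X;X].
\end{align*}
\end{lemma}
\begin{IEEEproof}
Take $\Lambda$ from Proposition \ref{prop:pfr}. We have
\[
2d[X;u_\Lambda]=2H(X\bmod\Lambda)+\log_q|\Lambda|-H(X)
\]
and $H(X)\leq H(X\bmod\Lambda)+\log_q|\Lambda|$. So both
$H(X\bmod\Lambda)$ and $\log_q|\Lambda|-H(X)$ are at most
$2A_p\,d[X;X]$. Let $W$ be the intersection of the groups $\theta\Lambda$
for $\theta\in\F_q^*$, which is an $\F_q$-subspace. The $q-1$ variables
$X\bmod\theta\Lambda$ have equal entropy and together determine
$X\bmod W$. Hence $A=2(q-1)A_p$ works.
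\end{IEEEproof}

\section{Two-Sided Asymptotic Metrics for RGHW}
The metric $\delta_q^0(t,R_1,R_2)$ of \cite{matsumoto14} is the largest
asymptotic value of $M_t(C_1,C_2)/n$ at rates $R_1,R_2$, and
\cite[Theorem 13]{matsumoto14} gives $\delta_q^0(t,R,R)=1-R$. The pair
that attains this value has $r_1=k_2+1$ but $a_1=1$. Three observations
show what a converse for short secrets has to assume.
\begin{enumerate}
\item It must involve both sides, by the result just quoted.
\item The orders $t$ and $t'$ of the two RGHWs must satisfy
$t+t'\leq\ell+1$. Indeed, take a nonempty proper subset $J$ of the
coordinates. Let $C_2$ consist of the words of $V_J$ with sum zero, and
let $C_1$ be spanned by $V_J$ and the indicator vector of $J^c$. Then
$\ell=2$, while $M_2(C_1,C_2)=n-|J|+1$ and
$M_2(C_2^\perp,C_1^\perp)=|J|+1$ both meet the Singleton bound.
\item It must depend on the rate. If $C_2=\{0\}$ and $C_1$ is a repeated
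simplex code of dimension $2t-1$, then $\Gamma_t\leq q^{-t}n$.
\end{enumerate}
When $t+t'\leq\ell+1$, the sum of the two distances from the Singleton
bound is at least $\Gamma_t$, by Proposition \ref{prop:singleton}. This
leads to the following metrics. In both of them, $\ell\geq t$ is
otherwise unrestricted.

\begin{definition}
For $0<R<1$, let
\[
\gamma_q(t,R)=\liminf_{n\to\infty}\min \Gamma_t/n,
\]
the minimum being over all $C_2\subset C_1\subset\F_q^n$ with
$\dim C_2=\lfloor nR\rfloor$.
\end{definition}

\begin{definition}
For $0<\rho<1$, let
\[
\sigma_q(t,\rho)=\limsup_{n\to\infty}\max a_t/n,
\]
the maximum being over all $C_2\subset C_1\subset\F_q^n$ with
$r_t\leq\rho n$.
\end{definition}

For comparison we record the usual Gilbert--Varshamov argument (compare
\cite{zhuang13,matsumoto14,geil15}) for a secret of fixed length.
\begin{proposition}\label{prop:gv}
Fix $1\leq t\leq\ell$ and $0\leq\alpha<R<\beta\leq1$ such that
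\[
H_q(\alpha)<t(R-\alpha),\quad H_q(\beta)<(\ell-t+1)(\beta-R).
\]
For large $n$ there is a pair with $k_2=\lfloor nR\rfloor$,
$k_1=k_2+\ell$, $a_t\geq\alpha n$ and $r_t\leq\beta n$.
\end{proposition}
\begin{IEEEproof}
Choose the $k_1\times n$ generator matrix uniformly. It has full rank
with probability tending to $1$. There are at most $4q^{s(x-s)}$
subspaces of dimension $s$ in $\F_q^x$. So a uniform $x\times y$ matrix
has rank at most $x-s$ with probability at most $4q^{-s(y-x)}$.

If $\phi(I)\geq t$, then $\rk_2(I)\leq|I|-t$, which has probability at
most $4q^{-t(k_2-|I|)}$. If $\phi(I)<t$, then
$\rk_1(I)\leq k_1-(\ell-t+1)$, which has probability at most
$4q^{-(\ell-t+1)(|I|-k_1)}$. Now take union bounds over the sets of size
$\lfloor\alpha n\rfloor$ and $\lfloor\beta n\rfloor$, respectively, using
$\binom nm\leq q^{nH_q(m/n)}$.
\end{IEEEproof}

\section{A Covering Theorem}
Let $U$ be a random subspace of a finite vector space $E$ over $\F_q$.
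Given $U$, let $Z_1,Z_2,\ldots$ be independent and uniform on $U$. Put
\[
h_j=H(Z_{j+1}\mid Z_1,\ldots,Z_j)\qquad(j\geq0).
\]
The $Z_i$ are exchangeable, so $h_0\geq h_1\geq\cdots\geq0$. We show that
where this sequence is nearly flat, the samples seen so far nearly
determine a subspace containing $U$.

The inequality in the next proof is the entropic
Balog--Szemer\'edi--Gowers argument \cite{tao10,ggmt1}. Conditioning on
samples until $h_j$ stabilizes is the pinning idea of
\cite{montanari08,rt12}.

\begin{lemma}\label{lem:round}
Let $j\geq1$ and $Y=(Z_1,\ldots,Z_j)$. There is a subspace $W$ determined
by $Y$ such that
\begin{align*}
\Ex\dim W&\leq h_j+3A(h_{j-1}-h_j),\\
H(Z_{j+1}\bmod W\mid Y)&\leq3A(h_{j-1}-h_j).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $X_y$ have the law of $Z_{j+1}$ given $Y=y$. This law is a mixture of
uniform laws on subspaces, so it is invariant under $\F_q^*$. The average
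of $H(X_y)$ is $h_j$. By Lemma \ref{lem:pfr}, it suffices to show that
the average of $d[X_y;X_y]$ is at most $3(h_{j-1}-h_j)$.

Put $Y'=(Z_1,\ldots,Z_{j-1})$, $P=Z_{j+1}$ and $Q=Z_j-P$. Given $U$ and
$Y$, the vector $Q$ is uniform on $U$. So $(Y,Q)$ has the same law as
$(Y,P)$. Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be conditionally independent
copies of $(P,Q)$ given $Y$. Since $P_1+Q_1=P_2+Q_2=Z_j$, we can define
\[
D=P_1-Q_2=P_2-Q_1 .
\]
Submodularity of entropy gives
\begin{multline*}
H(D\mid Y')+H(D,P_1,Q_1\mid Y')\\
\leq H(D,P_1\mid Y')+H(D,Q_1\mid Y').
\end{multline*}
The two terms on the right equal $H(P_1,Q_2\mid Y')$ and
$H(P_2,Q_1\mid Y')$, and each is at most $2h_{j-1}$. The triples
$(D,P_1,Q_1)$ and $(Z_j,P_1,P_2)$ determine each other, so the second
term on the left equals $h_{j-1}+2h_j$. Hence
\[
H(D\mid Y)\leq H(D\mid Y')\leq3h_{j-1}-2h_j .
\]
Given $Y=y$, the vector $D$ is the difference of two independent copies
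of $X_y$. Subtracting $h_j$ proves the claim.
\end{IEEEproof}

Iterating the lemma in the quotient gives exact containment at the cost
of a constant factor.
\begin{proposition}\label{prop:container}
There is $B\geq1$ with the following property. Let $j\geq1$,
$Y=(Z_1,\ldots,Z_j)$ and $\varepsilon>0$. On an extension of the
probability space there is a random subspace $W$ that always contains $U$
and satisfies
\begin{align*}
\Ex\dim W&\leq h_j+B(h_{j-1}-h_j)+\varepsilon,\\
H(W\mid Y)&\leq B(h_{j-1}-h_j)+\varepsilon.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Put $\Delta=h_{j-1}-h_j$ and $L=\lceil6A\rceil$. We construct random
variables $Y_1,Y_2,\ldots$, each including the previous one, and
subspaces $W_m$ determined by $Y_m$. Write
\[
\eta_m=H(Z\bmod W_m\mid Y_m),
\]
where $Z$ is a fresh uniform sample from $U$. Start with $Y_1=Y$ and the
subspace $W_1$ of Lemma \ref{lem:round}. Then $\eta_1\leq3A\Delta$.

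Condition on a value of $Y_m$. The random subspace $U'=(U+W_m)/W_m$ of
$E/W_m$ has its own sequence $h'_0\geq h'_1\geq\cdots\geq0$, and the
average of $h_0'$ over $Y_m$ is $\eta_m$. Choose $1\leq i\leq L$ with
$h'_{i-1}-h'_i\leq h'_0/L$. Form $Y_{m+1}$ by appending $i$ fresh samples
from $U'$. Apply Lemma \ref{lem:round} to $U'$ and these samples, and let
$W_{m+1}$ be the preimage in $E$ of the resulting subspace. Since
$3A/L\leq1/2$, averaging over $Y_m$ gives
\begin{align*}
\eta_{m+1}&\leq\eta_m/2,\\
\Ex\dim W_{m+1}&\leq\Ex\dim W_m+3\eta_m/2,\\
H(Y_{m+1}\mid Y_m)&\leq L\eta_m .
\end{align*}
Therefore $\sum_m\eta_m\leq6A\Delta$. For every $m$ we obtain
$\Ex\dim W_m\leq h_j+12A\Delta$ and $H(Y_m\mid Y)\leq6AL\Delta$.

Let $p_m$ be the probability that $U\not\subseteq W_m$. Then
\[
p_m\leq\Ex\dim U'=H(Z\bmod W_m\mid U,Y_m)\leq\eta_m\to0 .
\]
Set $W=W_m$ if $U\subseteq W_m$, and $W=E$ otherwise. This adds at most
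$p_m\dim E$ to the bound on the expected dimension and at most $H_q(p_m)$
to the bound on the entropy. Take $m$ large and $B=6AL$.
\end{IEEEproof}

\begin{theorem}\label{th:cover}
Let $x_1,\ldots,x_N$, not necessarily distinct, span a space $E$ of
dimension $b$ over $\F_q$. Let $w\geq1$ and $s\geq0$ be integers. Suppose
that every subspace of codimension $c>s$ contains at most $q^{-c/w}N$ of
the $x_i$. Then any $d\geq1$ vectors of $E$ lie in the span of at most
\[
s+c_0w\bigl(d+\ln(2+b/w)\bigr)
\]
of the $x_i$, where $c_0$ depends only on $q$.
\end{theorem}
\begin{IEEEproof}
Let $\mu$ be the law of $x_i$ for a uniform index $i$. We first assume
$s=0$, so that
\begin{equation}
\mu(W)^w\leq q^{-\codim W} \label{eq:spread}
\end{equation}
for every subspace $W$. We may also assume $b\geq w$, since $b$ vectors
always suffice.

Let $U^{(m)}$ be the span of $mw$ independent samples from $\mu$, and let
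$e_j^{(m)}=b-h_j$ for this random subspace. Thus $0\leq e_j^{(m)}\leq b$
and $e_j^{(0)}=b$. We realize each $Z_i$ as a linear combination of the
$mw$ samples with independent uniform coefficients.

Fix $m,j\geq1$. Let $Y=(Z_1,\ldots,Z_j)$, and let $G$ be the tuple of the
last $w$ samples from $\mu$. Given $G$ and its coefficients, $Y$ is a
translate of the corresponding tuple for $U^{(m-1)}$. Therefore
\begin{equation}
I(G;Y)\leq\sum_{i<j}\bigl(e_i^{(m-1)}-e_i^{(m)}\bigr).
\label{eq:upper}
\end{equation}
Take $W\supseteq U^{(m)}$ from Proposition \ref{prop:container}. Given
$W$, all entries of $G$ lie in $W$. So the relative entropy of the
conditional law of $G$ with respect to $\mu^{\otimes w}$ is at least
$-\log_q\mu(W)^w$. By (\ref{eq:spread}),
\[
b-\Ex\dim W\leq I(G;W)\leq I(G;Y)+H(W\mid Y).
\]
Insert (\ref{eq:upper}) and the two bounds of Proposition
\ref{prop:container}, and let $\varepsilon\to0$. We obtain
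\begin{equation}
e_j^{(m)}-2B\bigl(e_j^{(m)}-e_{j-1}^{(m)}\bigr)
\leq\sum_{i<j}\bigl(e_i^{(m-1)}-e_i^{(m)}\bigr).
\label{eq:key}
\end{equation}

Put $\lambda=1-1/(4B)$ and $f_m=\sum_{j\geq0}\lambda^je_j^{(m)}$.
Multiply (\ref{eq:key}) by $\lambda^j$ and sum over $j\geq1$. This gives
\[
f_m/2+(2B-1)e_0^{(m)}\leq(4B-1)(f_{m-1}-f_m).
\]
Hence $f_m\leq\exp(-1/(8B))f_{m-1}$. Since $f_0=4Bb$ and
$1/\lambda\leq\exp(1/(2B))$,
\begin{align*}
bd-H(Z_1,\ldots,Z_d)&=\sum_{j<d}e_j^{(m)}\leq\lambda^{-d}f_m\\
&\leq4Bb\exp\Bigl(\frac d{2B}-\frac m{8B}\Bigr).
\end{align*}
For $m=\lceil4d+8B\ln(4Bb^2/w^2)\rceil$ this is at most $w^2/b$. Let
$\mathcal A\subseteq E^d$ be the set of $d$-tuples that lie in the span
of at most $mw$ of the $x_i$. It contains the support of
$(Z_1,\ldots,Z_d)$, so its density is at least $q^{-w^2/b}$.

Choose a basis of $E$ among the $x_i$. It identifies $E^d$ with
$(\F_q^d)^b$, on which we use the Hamming distance with $b$ coordinates.
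Let $X$ be uniform on $E^d$, and let $\delta$ be its expected distance
from $\mathcal A$. The bounded differences inequality \cite{mcdiarmid89}
gives $\Pr[X\in\mathcal A]\leq\exp(-2\delta^2/b)$. Hence
$2\delta\leq w\sqrt{2\ln q}$.

For any $z\in E^d$, the tuple $z-X$ is also uniform. So for some value of
$X$, the distances of $X$ and $z-X$ from $\mathcal A$ sum to at most
$2\delta$. Thus $z$ is the sum of two members of $\mathcal A$ and a tuple
spanned by at most $2\delta$ basis vectors. It lies in the span of at
most $2mw+w\sqrt{2\ln q}$ of the $x_i$, which proves the case $s=0$.

For general $s$, choose $W_0$ of largest dimension among the subspaces
maximizing $\mu(W)q^{(\codim W)/w}$. If $W_0\neq E$, the maximum exceeds
$1$, so $\codim W_0\leq s$. By maximality, $\mu$ conditioned on $W_0$
satisfies (\ref{eq:spread}) inside $W_0$. In particular its support spans
$W_0$. Choose at most $s$ of the $x_i$ that span $E/W_0$, and use them to
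move the $d$ given vectors into $W_0$. Now apply the case $s=0$ in $W_0$.
\end{IEEEproof}

\begin{remark}
Let $C$ be the code whose parity-check matrix has columns $x_i$, and let
$d_c$ denote the $c$-th generalized Hamming weight. The hypothesis of
Theorem \ref{th:cover} reads $d_c(C^\perp)\geq(1-q^{-c/w})N$ for $c>s$.
The conclusion bounds the $d$-th generalized covering radius of $C$.
\end{remark}

\section{Asymptotic Analysis}
\begin{theorem}\label{th:gap}
There is $c_1$, depending only on $q$, such that for every pair
$C_2\subset C_1\subset\F_q^n$ and every $1\leq t\leq\ell$,
\[
\Gamma_t\geq\min\{k_2+t,\;n-k_2-t\}\,e^{-c_1\sqrt t}-t .
\]
\end{theorem}
\begin{IEEEproof}
Put $k=k_2+t$, $s=2\Gamma_t+t$ and $N=\min\{k,n-k\}$. We may assume
$N\geq1$. By (\ref{eq:singleton}),
\begin{equation}
a_t\geq k-\Gamma_t,\qquad r_t\leq k+\Gamma_t. \label{eq:near}
\end{equation}
Apply Lemma \ref{lem:quot} to the set of all shares. It gives a space $E$
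of dimension $k$ and a subspace $T$ of dimension $t$. Write $\rk$ for
rank in $E$. We claim that
\begin{equation}
\rk(I)<k-s\quad\Longrightarrow\quad|I|\leq\rk(I)+s. \label{eq:null}
\end{equation}
Suppose first that $|I|<a_t$, so that $\phi(I)<t$. Add $k_2-\rk_2(I)$
shares, each of which raises $\rk_2$. Each also raises $\rk_1$, so $\phi$
does not change. The enlarged set therefore has size at most $r_t-1$.
With (\ref{eq:near}) and $\rk_2(I)\leq\rk(I)$, this gives
\[
|I|\leq\rk(I)+\Gamma_t+t-1 .
\]
If $|I|\geq a_t$, apply this inequality to a subset of size $a_t-1$. We
get $\rk(I)\geq a_t-\Gamma_t-t\geq k-s$. This proves (\ref{eq:null}).

Let $N_0$ be the largest power of $2$ not exceeding $N$. Define
\[
b_i=2^{-i}N_0,\quad K_i=i\log_q2,\quad
d_i=\lfloor K_i/(16c_0)\rfloor .
\]
Choose $i_0$, depending only on $q$, such that $d_i\geq1$ and
$\ln(2+K_i)\leq K_i/(16c_0)$ for all $i\geq i_0$. Let $m$ be least with
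$d_{i_0}+\cdots+d_{m-1}\geq t$. Since $d_i$ grows linearly in $i$, we
have $m\leq c_3\sqrt t$.

Suppose that $b_m>\max\{4s,m\}$. For $i_0\leq i\leq m$ we construct sets
$I_i$ of $k-b_i$ shares that are independent in $E$. The span of $I_i$
will contain the first $\min\{t,d_{i_0}+\cdots+d_{i-1}\}$ vectors of a
fixed basis of $T$. For $I_{i_0}$ any independent set of the right size
will do.

Given $I_i$ with $i<m$, consider the other $n-k+b_i$ shares modulo the
span of $I_i$. They span a space of dimension $b_i$. Suppose that a
subspace of codimension $c>s$ contains $\nu$ of them. Together with $I_i$
they form a set of size $k-b_i+\nu$ and rank at most $k-c$. So
(\ref{eq:null}) gives $\nu\leq b_i$.

Put $w=\lceil b_i/K_i\rceil$. Since $b_i>m\geq K_i$, we have
$w\leq2b_i/K_i$. Also $c/w\leq b_i/w\leq K_i$, so
\[
\nu\leq b_i=q^{-K_i}N_0\leq q^{-c/w}(n-k+b_i).
\]
Hence Theorem \ref{th:cover} applies. Modulo the span of $I_i$, the next
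$d_i$ basis vectors of $T$ (or all remaining ones, if fewer) are spanned
by at most
\[
\frac{b_i}4+\frac{2c_0b_i}{K_i}\bigl(d_i+\ln(2+K_i)\bigr)\leq\frac{b_i}2
\]
further shares. So $I_i$ extends to a set $I_{i+1}$ as required.

The span of $I_m$ contains $T$. Lemma \ref{lem:quot} gives
$a_t\leq k-b_m$, and then (\ref{eq:near}) gives $\Gamma_t\geq b_m>4s$.
This contradicts the definition of $s$. Therefore
\[
2^{-m-1}N\leq b_m\leq\max\{4s,m\}\leq(8+c_3)(\Gamma_t+t).
\]
Since $m\leq c_3\sqrt t$ and $t\geq1$, the theorem follows.
\end{IEEEproof}

\begin{theorem}\label{th:low}
There is $c_2$, depending only on $q$, with the following property. If a
pair $C_2\subset C_1\subset\F_q^n$ has $r_t\leq q^{-K}n$ for some
$1\leq t\leq\ell$ and some real $K\geq2$, then
\[
a_t\leq c_2\Bigl(1+\frac{r_t}K\Bigr)(t+\ln K).
\]
\end{theorem}
\begin{IEEEproof}
Put $w=\max\{1,\lceil k_2/K\rceil\}$. By (\ref{eq:singleton}),
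$w\leq1+r_t/K$. Choose a set $J$ of shares maximizing
$|J|q^{-\rk_2(J)/w}$. Comparison with the set of all shares gives
$|J|\geq q^{-K}n\geq r_t$, so $\phi(J)\geq t$.

Take $E$ and $T$ from Lemma \ref{lem:quot}, and let
$b=\dim E=\rk_2(J)+t$. Let $I\subseteq J$ be the set of shares in a
subspace of $E$ of codimension $c>2t$. Then
$\rk_2(I)\leq\rk_2(J)+t-c$, and the maximality of $J$ gives
\[
|I|\leq q^{-(c-t)/w}|J|\leq q^{-c/(2w)}|J| .
\]
Apply Theorem \ref{th:cover} to a basis of $T$, with $s=2t$ and with $2w$
in place of $w$. Since $b/(2w)\leq K+t$, Lemma \ref{lem:quot} yields
\[
a_t\leq2t+2c_0w\bigl(t+\ln(2+K+t)\bigr).
\]
Finally, $\ln(2+K+t)\leq\ln K+2t$.
\end{IEEEproof}

\begin{corollary}\label{coro}
For $0<R<1$ and $t\geq1$,
\begin{equation}
\min\{R,1-R\}\,e^{-c_1\sqrt t}\leq\gamma_q(t,R)\leq\frac{2\log_q2}{t}.
\label{eq:gamma}
\end{equation}
For $K=\log_q(1/\rho)\geq2$ and $1\leq t\leq K$,
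\begin{equation}
\frac{\rho\,t}{20K}\leq\sigma_q(t,\rho)\leq c_2\,\frac{\rho\,(t+\ln K)}K.
\label{eq:sigma}
\end{equation}
In particular, $\sigma_q(t,\rho)$ equals $\rho t/K$ up to factors
depending only on $q$ when $\ln K\leq t\leq K$. Both existence bounds
are attained with secrets whose length does not depend on $n$.
\end{corollary}
\begin{IEEEproof}
The two converse bounds follow from Theorems \ref{th:gap} and
\ref{th:low} by letting $n\to\infty$.

For the upper bound in (\ref{eq:gamma}), take any $\eta>(\log_q2)/t$.
Apply Proposition \ref{prop:gv} with $\ell=2t-1$,
$\alpha=\max\{0,R-\eta\}$ and $\beta=\min\{1,R+\eta\}$.

For the lower bound in (\ref{eq:sigma}), apply it with
$\ell=t-1+\lceil4K\rceil$, $R=\rho/2$, $\beta=\rho$ and
$\alpha=\rho t/(20K)$. From $H_q(x)\leq x\log_q(e/x)$ and $K\geq2$ we get
$H_q(\beta)<2K\rho\leq(\ell-t+1)(\beta-R)$ and
\[
H_q(\alpha)\leq\alpha\bigl(K+\log_2(20eK)\bigr)\leq5K\alpha=\rho t/4 .
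\]
The last quantity is less than $t(R-\alpha)$ because
$\alpha\leq\rho/20$.
\end{IEEEproof}

\section{Conclusion}
For secrets of fixed length, one RGHW can meet the Singleton bound
exactly \cite{matsumoto14}. We have shown that at rates strictly between
$0$ and $1$, the two RGHWs governing the leakage of $t$ symbols cannot
both approach it exponentially fast in $t$, whatever the secret length.
For low thresholds we found the optimal trade-off up to a constant factor
in the range $\ln K\leq t\leq K$. The results concern linear schemes with
one symbol of a fixed field per share. The true order of $\gamma_q(t,R)$
between the two sides of (\ref{eq:gamma}) remains open, as does the
necessity of the term $\ln K$ in (\ref{eq:sigma}).

\end{document}
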